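\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{On the Limits of Convex Optimization for\\ Energy-efficient Control of a Fleet of Trains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the complexity of the train separation problem, in which a fleet runs along one signalled line in a given order. We first extend the convex relaxation used in energy-efficient train control (EETC) to a fleet. We then prove that neither this nor any other polynomial-time solvable model is exact, unless $\mathrm{P}=\mathrm{NP}$. Minimizing energy is strongly NP-hard even under a generous deadline, and the shortest time in which the fleet can clear the line is NP-hard to approximate within any additive constant. Deciding whether a deadline can be met is complete for the existential theory of the reals, so even an exact mixed-integer linear model cannot be built efficiently unless $\mathrm{NP}=\ER$. The results hold on level track, with at most three fixed pairs of acceleration and speed limits, and without intermediate timetable constraints. A case with three trains verifies directly how the relaxation fails.
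\end{abstract}

\section{Introduction}
Energy-efficient train control (EETC) asks for the speed profile that completes a journey on time with the least energy. Indirect methods approach it through the maximum principle \cite{Khmelnitsky,Key}, and direct methods through mathematical programming. On a busy line the profiles of successive trains must be chosen together, because signals keep the trains apart. This is the \emph{train separation problem}.

With indirect methods, the problem has been solved for two trains on level track \cite{Two}. For larger fleets, Howlett, Pudney and Albrecht \cite[Section 1.6]{Fleet} report that necessary conditions are known, but that no way is known to avoid checking exponentially many sets of active constraints. They solve instead a variant in which all separation constraints are equalities. Among direct methods, pseudospectral models handle several trains but give no global guarantee \cite{WangGoverde}. Convex relaxations offer such a guarantee for one vehicle whenever they are exact \cite{Jibrin,Feng,Heuts}. Lu, Feng and Wu \cite{Lu} study this exactness for EETC and propose wider use of the approach in railway operation. Separation constraints are linear in the variables of their model, so its fleet version is again convex. The question is whether that model, or some improvement of it, can be exact.

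There is reason to hope so. The familiar hardness results for scheduling and vehicle coordination rest on discrete choices, such as which vehicle goes first \cite{Mascis,Dasler}. With a fixed order and no inertia, the earliest timetable is a longest-path computation \cite{Mascis}. Acceleration limits have been recognized as an obstacle even for a fixed order \cite{Gregoire}, but we know of no earlier hardness result for the train separation problem.

We show that the answer is negative. With the order fixed, a fleet can encode an arbitrary system of polynomial inequalities. Its feasibility problem is complete for $\ER$, the class of problems reducible in polynomial time to the solvability of such systems over the reals. This class contains NP and is generally believed to be larger.

Our starting point is the slack in the relaxed running time of \cite{Lu}, which lets a train lose time without losing speed. As in that paper, we follow small variations along a chain of segments, but here the chain is used to evaluate an inequality. The motions involved are perfect splines, the classical extremals for interpolation with a bounded derivative \cite{Karlin}. The use of second-order expansions at a doubly exponentially small scale follows Miltzow and Schmiermann \cite{MS}. Their theorem assumes exact addition constraints, which our trains do not supply, so the algebraic step is proved here as well.

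Section~\ref{sec:models} presents the physical \textbf{Model A} and the relaxed \textbf{Model B}. Section~\ref{sec:proof} states and proves the main theorem, Section~\ref{sec:case} treats a small case, and Section~\ref{sec:conclusion} concludes.

\section{Two Fleet Models}
\label{sec:models}

\subsection{The non-convex fleet model}
Signals at $0=d_0<d_1<\dots<d_m=D$ divide a level line into blocks. Trains $k=0,1,\dots,n$ use the line in this order. Train $k$ has mass $M_k$ and \emph{type} $(a_k,V_k)$, consisting of its acceleration limit and its top speed. Its position $x_k(t)$ has a Lipschitz derivative and satisfies
\begin{equation}
\label{eq:run}
0\le \dot x_k\le V_k,\qquad |\ddot x_k|\le a_k,\qquad
x_k(t)=0\ \ (t\le0),\qquad x_k(t)=D\ \ (t\ge T),
\end{equation}
where $T$ is the common deadline.

The \emph{signal times} $t_{k,j}\in[0,T]$ satisfy $x_k(t_{k,j})=d_j$. If the train stops at a signal, any one instant of the stop may be chosen. For a fixed integer $q\ge1$, safe separation means
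\begin{equation}
\label{eq:sep}
t_{k+1,j}\ge t_{k,j+q}\qquad(0\le k<n,\ \ 0\le j\le m-q).
\end{equation}
The value $q=1$ allows one train per block, and $q=2$ is the three-aspect rule of \cite{Fleet}.

Let $\eta_t$ and $\eta_b$ be the traction and regeneration efficiencies, with $\eta_t\eta_b<1$. Between two states of rest, traction work equals braking work. Up to the positive factor $1/\eta_t-\eta_b$, the net energy is therefore
\begin{equation}
\label{eq:energy}
E=\sum_{k}M_k\int_0^T\max(\dot x_k\ddot x_k,0)\,dt .
\end{equation}
Model A minimizes \eqref{eq:energy} subject to \eqref{eq:run} and \eqref{eq:sep}. All data are rational. Resistance, gradients, power limits and stations are omitted, so lower bounds for Model A apply to every richer model that contains it as a special case.

\subsection{The relaxed fleet model}
Let $\beta_k(x)$ be the squared speed at position $x$. In \cite{Feng,Lu}, the time per unit distance is only required to be at least the reciprocal of the speed. In continuous form this gives
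\begin{equation}
\label{eq:relax}
0\le\beta_k\le V_k^2,\quad |\beta_k'|\le2a_k,\quad \beta_k(0)=\beta_k(D)=0,\quad
t_{k,j}-t_{k,j-1}\ge\int_{d_{j-1}}^{d_j}\frac{dx}{\sqrt{\beta_k}} .
\end{equation}
Model B minimizes $\sum_kM_k\int_0^D\max(\beta_k'/2,0)\,dx$ subject to \eqref{eq:sep}, \eqref{eq:relax} and $t_{k,j}\in[0,T]$. It is a convex relaxation of Model A.

\begin{remark}
\label{rem:two}
Model B is exact for two trains. Keep both profiles $\beta_k$ and remove all slack from the last inequality in \eqref{eq:relax}, holding the first train's departure and the second train's arrival fixed. The first train only becomes earlier and the second only becomes later, so \eqref{eq:sep} still holds.
\end{remark}

\subsection{Analysis of the motion on one segment}
A train with $a_k=1$ and speed at most $w$ needs time at least
\begin{equation}
\label{eq:start}
d/w+w/2
\end{equation}
to cover a distance $d\ge w^2/2$ that starts or ends at rest. Motion between two given speeds is described by the following elementary lemma, in which no speed bounds are imposed.

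\begin{lemma}
\label{lem:segment}
A motion with $|\ddot y|\le1$, duration $\tau>0$, length $L$, initial speed $v$ and final speed $v'$ exists if and only if $|v'-v|\le\tau$ and
\begin{equation}
\label{eq:segment}
L=\tfrac{\tau}{2}(v+v')+\tfrac{\lambda}{4}\bigl(\tau^2-(v'-v)^2\bigr)
\quad\text{for some }\lambda\in[-1,1].
\end{equation}
Every such motion satisfies $\min(v,v')\ge L/\tau-\tau/2$ and $\Phi_{\rm peak}\le v'\le\Phi_{\rm dip}$, where
\[
\Phi_{\rm peak}=v+\tau-2\sqrt{v\tau+\tau^2/2-L},\qquad
\Phi_{\rm dip}=v-\tau+2\sqrt{L-v\tau+\tau^2/2}.
\]
\end{lemma}

\begin{proof}
The speed at time $t$ lies between $v_-(t)=\max(v-t,\,v'-\tau+t)$ and $v_+(t)=\min(v+t,\,v'+\tau-t)$. Their integrals are the right side of \eqref{eq:segment} with $\lambda=-1$ and $\lambda=1$. Conversely, the speed profile $\frac{1-\lambda}{2}v_-+\frac{1+\lambda}{2}v_+$ has the required properties. The first bound follows by integrating $\dot y\le v+t$ and $\dot y\le v'+\tau-t$. The other two follow by solving the conditions $\lambda\le1$ and $\lambda\ge-1$ for $v'$.
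\end{proof}

We call $\frac{1-\lambda}{2}v_-+\frac{1+\lambda}{2}v_+$ the \emph{standard profile}. It is a \emph{dip} if $\lambda=-1$ and a \emph{peak} if $\lambda=1$, and these have final speeds $\Phi_{\rm dip}$ and $\Phi_{\rm peak}$. For bounded speeds, $\tau$ near $1$ and $|v'-v|\le3/4$, both $\lambda$ and the profile are Lipschitz functions of $(v,v',\tau,L)$. Each $\Phi$ is nondecreasing in $L$. It is nonincreasing in $v$ wherever its square root is at most $\tau$.

\section{Proof of Hardness}
\label{sec:proof}
Put $W=10^{-3}$. We use three types of train:
\[
\text{\emph{pace}: }(1,W),\qquad \text{\emph{active}: }(1,4),\qquad \text{\emph{relay}: }(3200,160).
\]

\begin{theorem}
\label{thm:main}
Fix any $q\ge1$ and any $\Delta>0$.
\begin{enumerate}
\item[(a)] Deciding whether Model A is feasible is $\ER$-complete, even for trains of these three types.
\item[(b)] For these types, it is NP-hard to distinguish instances that are feasible with deadline $T$ from instances that are infeasible with deadline $T+\Delta$.
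\item[(c)] It is NP-hard to distinguish instances that can be run with a given energy $\bar E$ from instances that cannot be run with energy at most $\bar E+\Delta$. This holds with active and relay trains only, with masses as input, and with a supplied feasible operation that finishes by $T/2$.
\end{enumerate}
In all three parts the data can be written over a common denominator with polynomially bounded integers.
\end{theorem}

Mixed-integer linear feasibility belongs to NP, so the theorem has the following consequence.

\begin{corollary}
Unless $\mathrm{P}=\mathrm{NP}$, no model that can be built and solved in polynomial time gives the minimum energy, or the shortest deadline, within a fixed additive error. Unless $\mathrm{NP}=\ER$, no polynomial-time construction gives a rational mixed-integer linear program that is feasible exactly when Model A is feasible.
\end{corollary}

\begin{remark}
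The proof has four parts. In Part 1, two pace trains create time windows, and relay trains carry signal times from one active train to the next. In Part 2, the first active train chooses a vector $z$ of small time offsets, and each later active train can keep to the windows only if $z$ satisfies one inequality. Part 3 expresses polynomial systems by such inequalities. Part 4 assembles the reductions.
\end{remark}

Constants in $O(\cdot)$, and the constants $K,K_1,K_2$, do not depend on the instance.

\subsection{Proof of hardness: Part 1}
A \emph{window system} has checkpoints $i=0,\dots,N$ with windows $[l_i,u_i]$, and trains $p=0,\dots,P$, where $P\ge1$. Each train has its own position $X_{p,i}$ for checkpoint $i$. We require
\begin{equation}
\label{eq:normal}
\begin{gathered}
l_0=u_0=0,\qquad l_N=u_N,\qquad l_i-u_{i-1}\ge\tfrac1{10},\qquad u_i-l_{i-1}\le2,\\
\tfrac1{100}\le X_{p,i}-X_{p,i-1}\le4 .
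\end{gathered}
\end{equation}
For $\gamma\ge0$, a \emph{$\gamma$-solution} consists of motions $y_p$ with $|\ddot y_p|\le1$ and $0\le\dot y_p\le4$, and times $s_{p,i}$, such that
\begin{equation}
\label{eq:window}
y_p(s_{p,i})=X_{p,i},\qquad l_i\le s_{0,i}\le s_{1,i}\le\dots\le s_{P,i}\le u_i+\gamma .
\end{equation}

\begin{lemma}
\label{lem:line}
From a window system and an integer $R\ge1$ one can construct a line with $O(NP)$ signals, a sequence of $O(RNP)$ trains of the three types, and a time $T_0$, with the following properties.
\begin{enumerate}
\item[(i)] If there is a $0$-solution, Model A is feasible with deadline $T_0$.
\item[(ii)] If Model A is feasible with deadline $T_0+R\gamma$, there is a $\gamma$-solution.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Put $S=2q(N+1)$. The line begins and ends with a block of length $1$. Between these lie $P+3$ zones of $N$ blocks each. Consecutive zones are separated by $S-N$ \emph{connectors}, which are blocks of length $8$. In the direction of travel the zones are:
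\begin{itemize}
\item the rear zone, with block lengths $W(u_i-u_{i-1})$;
\item one zone for each of $p=P,P-1,\dots,0$, with block lengths $X_{p,i}-X_{p,i-1}$;
\item the front zone, with block lengths $W(l_i-l_{i-1})$.
\end{itemize}
The rear zone starts at signal $1$ and the front zone at signal $I=1+(P+2)S$. The zone of $p$ starts at signal $I-(p+1)S$, and $m=I+N+1$.

Let $n=(I-1)/q$. Trains $0$ and $n$ are pace trains. Train $(p+1)S/q$ is active and represents train $p$ of the window system. The other trains between $0$ and $n$ are relay trains. Repeat this pattern with period $n$ up to train $Rn$, and set
\[
H=(d_I-1)/W,\qquad T_0=RH+D/W+W .
\]
Constraint \eqref{eq:sep} says that $t_{k,c-qk}$ is nondecreasing in $k$ for each fixed $c$. For $c=I+i$, the signals $c-qk$ of train $0$, of the active trains, and of train $n$ are the $i$th signals of the front zone, of their own zones, and of the rear zone, respectively.

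\emph{Proof of (ii).} For each pace train $k$ let $\omega_k=\max_{0\le i\le N}(t_{k,1+i}-d_{1+i}/W)$. By \eqref{eq:start},
\[
\omega_0\ge W/2,\qquad \omega_{Rn}+D/W+W/2\le T_0+R\gamma .
\]
Hence $\omega_{k+n}\le\omega_k+H+\gamma$ for some pace train $k$. Put $\Theta=\omega_k+d_I/W$. Since $t_{k,j}-d_j/W$ is nondecreasing in $j$, we have $t_{k,I+i}\ge\Theta+l_i$. We also have
\[
t_{k+n,1+i}\le\omega_{k+n}+1/W+u_i\le\Theta+u_i+\gamma .
\]
With time measured from $\Theta$, the active trains between $k$ and $k+n$ thus form a $\gamma$-solution.

\emph{Proof of (i).} It suffices to treat trains $0,\dots,n$, since later groups can repeat their runs with delays $H,2H,\dots$. Trains $0$ and $n$ make minimum-time runs, departing at times $0$ and $H$. Train $Rn$ then arrives at $T_0$. Put $\Theta=t_{0,I}=t_{n,1}$, so that $t_{0,I+i}=\Theta+l_i$ and $t_{n,1+i}=\Theta+u_i$.

For $0<k<n$, set $t_{k,c-qk}=t_{0,c}$ if $c\le I$, and $t_{k,c-qk}=t_{n,c-qn}$ if $c\ge I+N$. For $c=I+i$ with $0<i<N$, active train $p$ uses the time $\Theta+s_{p,i}$, and each relay train uses the time of its predecessor. These times satisfy \eqref{eq:sep}. The only cases that are not immediate are the departure of train $n$ and the arrival of train $0$, and both reduce to $1/W+W/2\le8/W$.

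A relay train has time at least $1/10$ for each block, and every block has length at most $8$. It can therefore stop at every signal. Outside its own zone, an active train has the time that a pace train spends in some block between the rear and front zones. This time is at least $10$, while a block takes at most $2\sqrt8<6$ from rest to rest. In the connector before its zone, the train can reach any required entry speed $v\le4$: it moves $8-v^2/2$, waits, and then accelerates for time $v$. It follows $y_p$ through the zone and stops symmetrically in the next connector.
\end{proof}

\subsection{Proof of hardness: Part 2}
Consider variables $z_1,\dots,z_r$, each with a range $[\underline z_j,\bar z_j]\subseteq[-\eps,\eps]$ and a \emph{curvature} $\kappa_j\in\{36,-4/5\}$. A \emph{test} consists of a set $J$ of consecutive indices and rational numbers $b_j\in[-1,1]$ for $j\in J$. Its value and its error bound are
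\begin{equation}
\label{eq:test}
f(z)=\sum_{j\in J}(b_jz_j+\kappa_jz_j^2),\qquad \rho(z)=Kr^3Z(Y+Z^2),
\end{equation}
where $Z=\max_{j\in J}|z_j|$ and $Y=\max_{j\in J}|b_jz_j|$. Note that $\rho$ does not involve variables outside $J$.

\begin{lemma}
\label{lem:tests}
There is a constant $K$ with the following property. Given $P$ tests and a rational $0<\eps\le1/(Kr^3P)$, one can construct a window system with $N=O(r)$ such that:
\begin{enumerate}
\item[(i)] If some $z$ within the ranges satisfies $f+\rho\le0$ for every test, there is a $0$-solution.
\item[(ii)] If there is a $\gamma$-solution with $\gamma\le\eps$, then some $z$ with $\underline z_j\le z_j\le\bar z_j+\gamma$ satisfies $f\le\rho+Kr\gamma$ for every test.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: windows.} Variable $j$ owns the time interval $[o_j,o_j+6]$, called a \emph{cell}, where $o_j=6j-5$. Put $w_j=1$ if $\kappa_j=36$ and $w_j=1/7$ otherwise. Put $\pi_j=o_j+1+w_j/(w_j+1)$. There is one checkpoint for each integer time $0,\dots,6r+1$ and one for each $\pi_j$. We name checkpoints by these times. Their windows are single points, except for those in Table~\ref{tab:windows}.

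\begin{table}[ht]
\caption{Allowed offsets from the nominal time in cell $j$}
\label{tab:windows}
\centering
\begin{tabular}{lcccc}
\toprule
Checkpoint & $o_j+1$ & $\pi_j$ & $o_j+2$ & $o_j+3$\\
\midrule
Offset & $[\underline z_j,\bar z_j]$ & $[0,1/50]$ & $[-1/50,0]$ & $[-2\eps,2\eps]$\\
\bottomrule
\end{tabular}
\end{table}

\emph{Step 2: nominal motions and positions.} Train $0$ is the \emph{leader}. On $[o_j+1,o_j+3]$ it accelerates fully from speed $w_j$ to $w_j+2$. It joins consecutive arcs of this kind by four unit segments with equal speed changes and standard profiles with $\lambda=0$. Each change is at most $5/7$ in size. Before the first arc and after the last one its speed is constant.

Each train $p\ge1$ is a \emph{follower} and belongs to one test, say with $J=\{j_1,\dots,j_2\}$. It has speed $2$ until time $o_{j_1}-1$ and then brakes fully to speed $1$. In cell $j\in J$, its speeds at the times $o_j,\dots,o_j+6$ are
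\begin{equation}
\label{eq:speeds}
1,\quad 1+\vartheta,\quad 1+2\vartheta,\quad 1+\vartheta,\quad 1,\quad 1,\quad 1,
\qquad \vartheta=\frac{b_j}{8+b_j}\in\Bigl[-\frac17,\frac19\Bigr].
\end{equation}
The six segments are alternately dips and peaks, starting with a dip. The last segment of cell $j_2$ is an exception: there the follower accelerates fully to speed $2$, which it then keeps.

We define $X_{p,i}$ as the nominal position of train $p$ at the time of checkpoint $i$, with two modifications. For checkpoint $o_j+2$, the leader uses the time $o_j+2-1/100$. For checkpoint $\pi_j$, train $p$ uses the time $\pi_j+p/(100P)$. All nominal speeds lie in $[1/7,3]$, so \eqref{eq:normal} holds.

\emph{Step 3: the leader.} Fix a cell and omit its index. Suppose that the leader passes checkpoints $o+1$ and $o+3$ at times $t_1=o+1+z$ and $t_3=o+3+z'$. Let $\phi(t)$ be its position minus the nominal parabola of this cell, extended to all $t$. Then $\phi$ is concave, and
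\[
\phi(t_1)=-wz-z^2/2,\qquad \phi(\pi)\le0,\qquad \phi(t_3)=-(w+2)z'-z'^2/2 .
\]
With $\tau_1=w/(w+1)$ and $\tau_2=(w+2)/(w+1)$, concavity gives
\begin{equation}
\label{eq:lever}
\frac{wz+z^2/2}{\tau_1-z}+\frac{(w+2)z'+z'^2/2}{\tau_2+z'}\ge0 .
\end{equation}
Up to third-order terms, the left side divided by $w+1$ is
\[
z+z'+\Bigl(\frac1{2w}+\frac1{\tau_1}\Bigr)z^2+\Bigl(\frac1{2(w+2)}-\frac1{\tau_2}\Bigr)z'^2 .
\]
Near the origin, \eqref{eq:lever} is therefore equivalent to $z'\ge\varphi_w(z)$ for a smooth function
\begin{equation}
\label{eq:curve}
\varphi_w(z)=-z-c_wz^2+O(|z|^3),\qquad c_w=\frac3{2w}+\frac3{2(w+2)} .
\end{equation}
In particular $c_1=2$ and $c_{1/7}=56/5$. Equality in \eqref{eq:lever} is attained by a linear $\phi$ that vanishes at $\pi$ and has slope $O(|z|)$.

\emph{Step 4: a recursion for each follower.} Given $z$ with $\max_j|z_j|\le2\eps$ and $0\le\gamma\le\eps$, assign to the integer checkpoints of cell $j\in J$ the \emph{reference times}
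\begin{equation}
\label{eq:reference}
o_j+\bigl(\gamma,\ \ 1+z_j,\ \ 2+\gamma,\ \ 3+\varphi_{w_j}(z_j),\ \ 4+\gamma,\ \ 5,\ \ 6+\gamma\bigr).
\end{equation}
Define \emph{reference speeds} by starting from $1-2\gamma$ at checkpoint $o_{j_1}$ and applying $\Phi_{\rm dip}$ and $\Phi_{\rm peak}$ alternately, with the nominal lengths and the durations given by \eqref{eq:reference}. Stop at checkpoint $o_{j_2}+5$, and write the speed there as $1-G$. We claim that the recursion stays within $O(r\eps)$ of the nominal speeds and that
\begin{equation}
\label{eq:G}
G=f(z)+O\bigl(r^3Z(Y+Z^2)+r\gamma\bigr).
\end{equation}

Take a nominal unit segment with speeds $v,v'$ and $\lambda=\pm1$. Change the speeds by $e,e'$ and the duration by $\sigma$, keeping $L$ and $\lambda$. Then \eqref{eq:segment} becomes exactly
\begin{equation}
\label{eq:variation}
\begin{gathered}
\bigl(1+\lambda(v'-v)\bigr)e+\bigl(1-\lambda(v'-v)\bigr)e'+(v+v'+\lambda)\sigma+Q=0,\\
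Q=\sigma(e+e')+\tfrac\lambda2\bigl(\sigma^2-(e'-e)^2\bigr).
\end{gathered}
\end{equation}
The coefficient of $e'$ is at least $6/7$. Thus $e'$ is a smooth function of $(e,\sigma,b_j)$ near $e=\sigma=0$, uniformly for $|b_j|\le1$.

Let $e_0,\dots,e_6$ be the speed changes in one cell, and again omit the cell index. First take $\gamma=0$ and independent offsets $z,z'$ at checkpoints $o+1$ and $o+3$. The linear parts of \eqref{eq:variation} on the first four segments are
\begin{align*}
(1-\vartheta)e_0+(1+\vartheta)e_1+(1+\vartheta)z&=0,&
(1+\vartheta)e_1+(1-\vartheta)e_2-3(1+\vartheta)z&=0,\\
(1+\vartheta)e_2+(1-\vartheta)e_3+(1+3\vartheta)z'&=0,&
(1-\vartheta)e_3+(1+\vartheta)e_4-(3+\vartheta)z'&=0.
\end{align*}
Since $4(1+\vartheta)/(1-\vartheta)=4+b$, we get $e_4=e_0+(4+b)z+4z'$ to first order.

Next take $b=0$, $e_0=0$ and $z'=-z$. To first order, $(e_1,e_2,e_3,e_4)=(-1,4,-3,0)z$. The four values of $Q$ are then $(-1,-15,23,-7)z^2$, up to third-order terms. Hence the second-order parts of $e_1,\dots,e_4$ are $(1,14,-37,44)z^2$.

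Substituting $z'=\varphi_w(z)$ changes the last coefficient to $44-4c_w$. This is $36$ for $w=1$ and $-4/5$ for $w=1/7$, so it equals $\kappa$. A nonzero $b$ changes it by $O(|b|)$. Both $-e_5$ and, where it is used, $e_6$ equal $e_4+O(e_4^2)$. Allowing also for $\gamma$, each of these two quantities is
\begin{equation}
\label{eq:cell}
e_0+bz+\kappa z^2+O\bigl(e_0^2+|e_0z|+|b|z^2+|z|^3+\gamma\bigr).
\end{equation}
The value $e_6$ of one cell is the value $e_0$ of the next. As $r^3\eps$ is small, induction over the cells gives $|e_0|=O(r(Y+Z^2+\gamma))$ throughout. Summing \eqref{eq:cell} and using $Y\le Z$ proves the claim.

\emph{Step 5: proof of (ii).} Let $z_j$ be the leader's offset at checkpoint $o_j+1$, and fix a follower. At the reference times of checkpoints $o_j+1$, $o_j+3$ and $o_j+5$, it is at or behind the checkpoint, by \eqref{eq:window} and Step 3. At the other reference times it is at or beyond the checkpoint. Between reference times it therefore covers at most the nominal length on each dip segment, and at least the nominal length on each peak segment.

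Between times $o_{j_1}-1$ and $o_{j_1}+\gamma$ it covers at least $3/2$. By Lemma~\ref{lem:segment}, its speed at the first reference time is at least $1-2\gamma$. Now apply the bounds $\Phi_{\rm dip}$ and $\Phi_{\rm peak}$ in turn, using their monotonicity in $L$ and then in $v$. At the reference speeds the square roots are smaller than the durations, and they decrease as we move to the actual speeds, so the monotonicity in $v$ applies. By induction, the actual speed is at most the reference speed after each dip segment and at least the reference speed after each peak segment.

The speed at time $o_{j_2}+5$ is thus at most $1-G$. The follower must then cover at least $3/2$ in time $1+\gamma$, so this speed is at least $1-2\gamma$. Hence $G\le2\gamma$, and \eqref{eq:G} gives (ii) for large $K$.

\emph{Step 6: proof of (i).} Take $\gamma=0$. By \eqref{eq:G}, each follower has $G\le0$. Let it pass all integer checkpoints at the times \eqref{eq:reference}, now used in every cell. In the cells of $J$ it follows the dips and peaks of the recursion. Only the last dip is replaced, by the standard profile with final speed exactly $1$. That profile has $\lambda\ge-1$ because $1\le1-G$, and its $\lambda$ is close to $-1$. The segments of full braking and full acceleration are unchanged. Elsewhere the follower uses standard profiles with end speeds $2$, for which $\lambda=O(\eps)$.

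The leader uses the arcs that attain equality in \eqref{eq:lever}. It joins them by standard profiles with nominal speeds at the single-point windows, and again $\lambda=O(\eps)$.

All motions are within $O(r\eps)$ of the nominal ones in position and speed, so all speeds lie in $[1/8,4]$. Condition \eqref{eq:window} holds by construction, except possibly for the leader at $o_j+2$ and the followers at $\pi_j$. There the passing times change by $O(r\eps)$, while the nominal margins are at least $1/(100P)$. So \eqref{eq:window} holds there too when $K$ is large.
\end{proof}

\subsection{Proof of hardness: Part 3}
A \emph{product system} is a finite list of polynomials $g=\ell_0+\ell_1\ell_2$ in variables $\xi_1,\dots,\xi_\nu$. Each $\ell_i$ is affine, with integer coefficients whose absolute values, including the constant term, sum to at most $5$. The list always includes the polynomials $\pm\xi_i-3$. Its \emph{value} is
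\[
\mu=\min_{\xi\in\mathbb{R}^\nu}\ \max_g\ g(\xi)\ \ge-3 .
\]

We use two published results. First, it is $\ER$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$ \cite{AAM}. This problem is called ETR-INV.

Second, let a compact subset of $\mathbb{R}^d$, $d\ge2$, be defined by $s$ non-strict inequalities of degree at most two, with integer coefficients bounded in absolute value by $C$. By \cite[Theorem 1]{JPT}, the minimum of a coordinate on this set is either zero or at least
\[
\bigl(2^{4+d/2}\max(C,2d+2s)\bigr)^{-d4^d}
\]
in absolute value. Apply this to the set of $(\xi,t)$ with $\max_g g(\xi)\le t\le\max_g g(0)$. We obtain an easily computed, polynomially bounded integer $h\ge1$ such that
\begin{equation}
\label{eq:gap}
\mu=0\quad\text{or}\quad|\mu|\ge2^{-2^h}.
\end{equation}

\begin{lemma}
\label{lem:product}
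For product systems it is NP-hard to distinguish $\mu\le-1/4$ from $\mu\ge1/4$, and $\ER$-hard to distinguish $\mu<0$ from $\mu>0$.
\end{lemma}

\begin{proof}
Given a 3-SAT formula, represent literals by $\pm\xi_i$. Take $1-\xi_i^2$ for each variable, and take $-2$ minus the sum of the three literals for each clause. A satisfying assignment, written with $\xi_i=\pm3/2$, gives $\mu\le-1/2$. Conversely, suppose that all polynomials are below $1/4$. Then $|\xi_i|>4/5$ for all $i$. A clause with three negative literals would have value above $2/5$, so the signs of the $\xi_i$ satisfy the formula.

Given an ETR-INV instance, take both signs of each equation, together with $1-2\xi_i$ and $\xi_i-2$. The resulting system has value $\mu_0\le0$ exactly when the instance is solvable. Let $h_0$ be its exponent in \eqref{eq:gap}. Form a second system with new variables $\theta_0,\dots,\theta_{h_0+1}$ and the polynomials
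\[
2\theta_0-1,\qquad -\theta_i,\qquad \theta_{i+1}-\theta_i^2,\qquad g-\theta_{h_0+1}\ \ \text{for each old }g .
\]
If the instance is solvable, the choice $\theta_0=1/4$, $\theta_{i+1}=\theta_i^2/2$ makes all polynomials negative. If all polynomials are nonpositive, then $\mu_0\le\theta_{h_0+1}\le2^{-2^{h_0+1}}$, so $\mu_0\le0$ by \eqref{eq:gap}.
\end{proof}

We now translate a product system into tests. The \emph{main block} consists of consecutive variables of Lemma~\ref{lem:tests}, named in order
\[
\zeta,\quad \delta,\quad \hat\xi_1,\dots,\hat\xi_\nu,\quad
(\psi_{g,1},\dots,\psi_{g,4})\text{ for each }g,\quad \zeta' .
\]
Here $\zeta$ is a scale, $\hat\xi_i$ stands for $\zeta\xi_i$, and $\delta$ is a tolerance. The variables $\zeta,\delta,\zeta'$ have range $[0,\eps]$, and the others have range $[-\eps,\eps]$. The variables $\psi_{g,3}$ and $\psi_{g,4}$ have curvature $-4/5$, and the others have curvature $36$. Part 4 adds further variables and tests. We let $r$ and $P$ be the final totals and put $\eps=1/(K_2r^3P)$ for a sufficiently large integer $K_2$.

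For each $g$ define the linear forms $\hat\ell_i=\zeta\ell_i(\hat\xi/\zeta)$, $A=\zeta-\hat\ell_0-\delta$, $B=\hat\ell_1-\hat\ell_2$ and
\[
\Psi_g=\bigl(\zeta+\hat\ell_0+\delta,\ \ \hat\ell_1+\hat\ell_2,\ \ 6A+3B,\ \ 3A-6B\bigr).
\]
In each component of $\Psi_g$, the absolute values of the coefficients sum to at most $81$. Let $F(\psi)=36\psi_1^2+36\psi_2^2-\frac45\psi_3^2-\frac45\psi_4^2$. Since $(6A+3B)^2+(3A-6B)^2=45(A^2+B^2)$,
\begin{equation}
\label{eq:identity}
F(\Psi_g)=144\bigl(\zeta^2g(\hat\xi/\zeta)+\zeta\delta\bigr).
\end{equation}

For each $g$ there is a \emph{quadratic test} on the four variables $\psi_{g,i}$, with all $b_j=0$. Its value is $F(\psi_g)$. There is also a \emph{linear test} for each of the forms
\begin{equation}
\label{eq:linear}
\pm\hat\xi_i-4\zeta,\qquad \delta-4\zeta,\qquad \zeta'-4\zeta,\qquad
\pm(\psi_{g,i}-\Psi_{g,i})-\delta/1000 .
\end{equation}
Its index set is the whole main block, and its $b_j$ are the coefficients of the form divided by $100$.

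\begin{lemma}
\label{lem:block}
There is a constant $K_1$, independent of $K_2$, with the following properties.
\begin{enumerate}
\item[(i)] Let $0<\zeta\le\eps/250$ and $\mu\le-K_1r^3\zeta$. Then the other variables of the block can be chosen within their ranges, with $\zeta'=\zeta$, so that these tests satisfy $f+\rho\le0$.
\item[(ii)] Suppose that the block satisfies the conclusion of Lemma~\ref{lem:tests}(ii) with $\gamma\le\zeta^3$. Then $\zeta'=O(\zeta)$. If $\zeta>0$, then $\mu\le K_1r^3\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\xi$ attain $\mu$, so that $|\xi_i|\le3$. Put $\hat\xi=\zeta\xi$, $\delta=\zeta|\mu|/2$ and $\psi_g=\Psi_g$. All variables are at most $243\zeta$ in size. Each form in \eqref{eq:linear} is at most $-\zeta|\mu|/2000$, while the curvature terms and the error bound of its test are $O(r^3\zeta^2)$. By \eqref{eq:identity}, each quadratic test has $f\le-72\zeta^2|\mu|$, and it has $\rho=O(r^3\zeta^3)$. This proves (i) for large $K_1$.

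(ii) Let $Z$ be the largest absolute value in the block. The linear tests bound each form in \eqref{eq:linear} from above by $O(r^3Z^2+r\gamma)$. It follows that $Z=O(\zeta+r^3Z^2+r\gamma)$. Since $r^3Z\le2/K_2$ and $\gamma\le\zeta^3$, we get $Z=O(\zeta)$.

The forms in \eqref{eq:linear} are therefore at most $O(r^3\zeta^2)$, which is at most $\zeta/2$ for large $K_2$. Hence $|\hat\xi_i|,\delta\le5\zeta$ and $|\Psi_{g,i}|,|\psi_{g,i}|\le406\zeta$. Consequently
\[
F(\Psi_g)\le F(\psi_g)+6\cdot10^4\,\zeta\max_i|\psi_{g,i}-\Psi_{g,i}|
\le60\zeta\delta+O(r^3\zeta^3),
\]
where the last step also uses the quadratic test. As $\delta\ge0$, identity \eqref{eq:identity} gives $g(\hat\xi/\zeta)\le O(r^3\zeta)$ for every $g$.
\end{proof}

\subsection{Proof of hardness: Part 4}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For membership in $\ER$, take the signal times and the speeds at those times as unknowns, with zero speed at both ends of the line. A train of type $(a,V)$ can cross a block in time $\tau$ with end speeds $v,v'\in[0,V]$ exactly when $|v'-v|\le a\tau$ and the block length lies between the integrals over $[0,\tau]$ of
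\[
\max\bigl(0,\ v-at,\ v'-a(\tau-t)\bigr)\quad\text{and}\quad
\min\bigl(V,\ v+at,\ v'+a(\tau-t)\bigr).
\]
This is a semialgebraic condition of fixed size, and \eqref{eq:sep} is linear.

For hardness, take a product system with $\mu\ne0$, and let $h$ be as in \eqref{eq:gap}. We must force $\zeta$ to be positive but very small. Extend the main block on both sides:
\[
\zeta_0,\dots,\zeta_{h-1},\ \underbrace{\zeta,\dots,\zeta'}_{\text{main block}},\ \zeta'_h,\dots,\zeta'_0 .
\]
Write $\zeta_h=\zeta$ and $\zeta'_{h+1}=\zeta'$. The new variables have range $[0,\eps]$, except that $\zeta'_0$ is fixed at $\eps$. Those on the left have curvature $-4/5$, and those on the right have curvature $36$.

Add a test on each adjacent pair $(x,y)=(\zeta_i,\zeta_{i+1})$, with coefficient $0$ on $x$ and $1$ on $y$. Add a test on each pair $(x,y)=(\zeta'_i,\zeta'_{i+1})$, with coefficient $0$ on $x$ and $-1$ on $y$. Their values are $y-\frac45x^2$ and $36x^2-y$ respectively, up to a term of size at most $36y^2$. For large $K_2$ we have $\rho+36y^2\le(y+x^2)/20$. Therefore:
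\begin{itemize}
\item On the left, $f\le\rho$ implies $y\le x^2$, and $y\le x^2/2$ implies $f+\rho\le0$.
\item On the right, $f\le\rho$ implies $y\ge x^2$, and $y\ge40x^2$ implies $f+\rho\le0$.
\end{itemize}
For large $K_2$, every $\zeta\le\eps^{2^h}$ also satisfies $K_1r^3\zeta<2^{-2^h}\le|\mu|$.

Suppose that the window system of Lemma~\ref{lem:tests} has a $0$-solution. The left chain gives $\zeta\le\eps^{2^h}$, and the right chain gives $\zeta'>0$. Lemma~\ref{lem:block}(ii) then gives $\zeta>0$ and $\mu<|\mu|$, so $\mu<0$.

Conversely, let $\mu<0$. Start both chains at $\eps$, and put $\zeta_{i+1}=\zeta_i^2/2$ and $\zeta'_{i+1}=40\zeta_i'^2$ for $i<h$. Fill the main block by Lemma~\ref{lem:block}(i). The one remaining test holds because, for $\eps\le1/3200$,
\[
40\zeta_h'^2=(1600\eps^2)^{2^h}/40\le2(\eps/2)^{2^h}=\zeta' .
\]
So a $0$-solution exists. Lemma~\ref{lem:line} with $R=1$ and Lemma~\ref{lem:product} complete the reduction.

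The coefficients $b_j$ come from a fixed finite set. The only other denominators in the construction are constant multiples of $1/\eps$ and $P^2$. This gives the stated bound on the data, here and below.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take a product system with $|\mu|\ge1/4$. Use the main block alone, shrink the range of $\zeta$ to the point $\eps/250$, and put $\gamma=(\eps/250)^3$. By Lemmas~\ref{lem:tests} and~\ref{lem:block}, there is a $0$-solution if $\mu\le-1/4$, and there is no $\gamma$-solution if $\mu\ge1/4$. Apply Lemma~\ref{lem:line} with $R=\lceil\Delta/\gamma\rceil$, which is polynomially bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Take the construction in (b) with $R=1$ and deadline $T_0$, but give the two pace trains the active type. Every train can now cross every block from rest to rest in time $6$. The times $t_{k,j}=6(j+qk)$ thus give a feasible operation that finishes by $12m$. The connectors alone give $D\ge m$, so $T_0\ge1000m$.

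We choose the masses so that the energy budget enforces the speed limit just removed. Put
\[
A_0=\frac{d_I}{W^2}-\frac12,\qquad A_n=\frac{D-1}{W^2}-\frac12,\qquad
E_1=3200nD,\qquad \Omega=\Bigl\lceil\frac{2(E_1+\Delta)T_0^2}{W^2\gamma^2}\Bigr\rceil .
\]
Let $M_0=\Omega A_0$ and $M_n=\Omega A_n$, and let all other masses be $1$. Put $\bar E=(M_0+M_n)W^2/2+E_1$. A train of unit mass uses energy at most $a_kD$. If $\mu\le-1/4$, the operation in Lemma~\ref{lem:line}(i) therefore uses at most $\bar E$.

Conversely, take any operation with energy at most $\bar E+\Delta$. Let $W_0$ and $W_n$ be the greatest speeds reached by trains $0$ and $n$. Then
\begin{equation}
\label{eq:budget}
M_0(W_0^2-W^2)+M_n(W_n^2-W^2)\le2(E_1+\Delta).
\end{equation}
Separation gives $t_{0,I}\le t_{n,1}$, so by \eqref{eq:start}
\[
\frac{d_I}{W_0}+\frac{W_0}2+\frac{D-1}{W_n}+\frac{W_n}2\le T_0 .
\]
The left side is convex, equals $T_0$ at $(W,W)$, and has gradient $-(A_0,A_n)$ there. Hence $M_0(W_0-W)+M_n(W_n-W)\ge0$. Subtracting $2W$ times this from \eqref{eq:budget} gives
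\[
M_0(W_0-W)^2+M_n(W_n-W)^2\le2(E_1+\Delta).
\]
Since $A_0,A_n\ge1$, both speeds are at most $W(1+\gamma/T_0)$. Stretch time by the factor $1+\gamma/T_0$. The result is feasible for the original pace trains with deadline $T_0+\gamma$. By Lemma~\ref{lem:line}(ii) there is a $\gamma$-solution, which excludes $\mu\ge1/4$.
\end{proof}

\begin{remark}
Part (b) does not require the resistance to vanish exactly. Suppose that resistance and gravity add a force of size at most $\varrho\le1/2$ per unit mass. Since $a_k\ge1$, stretching time by $1+\varrho$ turns a feasible operation of either model into one of the other. So (b) also holds with positive Davis coefficients of inverse-polynomial size.
\end{remark}

\section{Verification on a case with three trains}
\label{sec:case}
The failure of Model B can be checked by hand on the smallest fleet that Remark~\ref{rem:two} allows. Take $q=1$, trains of types $(1,1)$, $(1,12)$ and $(1,1)$, and the deadline $T=225.5$. Table~\ref{tab:case} lists the signals and a timetable that satisfies \eqref{eq:sep}.

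\begin{table}[ht]
\caption{Signal times that are feasible in Model B}
\label{tab:case}
\centering
\begin{tabular}{lcccccc}
\toprule
Signal position & 0 & 8 & 72 & 80 & 144 & 152\\
\midrule
Train 0 & 0 & 8.5 & 72.5 & 80.5 & 144.5 & 153\\
Train 1 & 8.5 & 72.5 & 80.5 & 145 & 153 & 217\\
Train 2 & 72.5 & 81 & 145 & 153 & 217 & 225.5\\
\bottomrule
\end{tabular}
\end{table}

The outer trains make minimum-time runs. The middle train uses $\beta_1(x)=\min(2x,144,304-2x)$, whose running times on the five blocks are $4$, $8$, $2/3$, $8$ and $4$. Thus \eqref{eq:relax} holds.

Model A has no feasible operation with this deadline. By \eqref{eq:sep} and \eqref{eq:start}, any operation has $t_{1,1}\ge72.5$, $t_{1,2}\le81$ and $t_{1,3}\ge144.5$. The middle train passes signal $1$ at speed at most $4$. If its speed at signal $2$ were also at most $4$, then \eqref{eq:segment} would give $64\le4\cdot8.5+8.5^2/4$, which is false. It therefore enters the third block at a speed above $4$ and leaves it within $4$ time units, even under full braking. This contradicts $t_{1,3}\ge144.5$. The relaxation lets this train wait in the third block at full speed, and its two neighbours prevent the wait from being moved to either end of the journey.

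\section{Conclusions}
\label{sec:conclusion}
Fixing the order of the trains does not make their joint control tractable. With only acceleration limits, top speeds and fixed-block signals, feasibility is $\ER$-complete and energy minimization is strongly NP-hard. The convex EETC relaxation is exact for two trains in this setting and can fail for three. For general fleets, no polynomial-time refinement can repair it unless $\mathrm{P}=\mathrm{NP}$.

These are worst-case results. The three train types differ widely, and the gaps obtained are only inverse-polynomial in relative terms. The proof leaves open the energy problem for identical trains, the case of a fixed number of trains, and approximation within a constant factor.

\end{document}
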